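# The Price of Unknown Correlation in Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative compressors save communication in distributed mean estimation by exploiting dependence among the clients' vectors. Some must be told the correlations and some need not be. We show that this knowledge can be necessary, and we determine what it is worth. On every class of inputs closed under a simple exchange operation, estimating the mean in one round is as hard as recovering all $m$ vectors, up to $O(\log m)$ bits per client per coordinate. The same argument gives the optimal high-precision cost of correlation-agnostic compression for every spectrum of the correlation matrix. For almost every choice of eigenvectors, one short broadcast removes the obstruction: two rounds match the best interactive protocol that knows the correlations, and save a factor of up to about $m/4$. Finally, for many clients with a total of $R$ bits per coordinate, rank-$r$ data, and correlations known to $P$ bits, we show that the optimal error exponent is $\min\{R,(R+(r-1)P)/r\}$.

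## 1 Introduction

A server wants the average of vectors $g_1,\dots,g_m\in\mathbb R^d$ held by $m\ge2$ clients,
$$g=\frac1m\sum_{i\in[m]}g_i .$$
This task, *distributed mean estimation* (DME), is the aggregation step of federated learning. In a *one-round scheme*, client $i$ sends a $b$-bit message $M_i$, computed from $g_i$ and shared randomness, and the server outputs $\tilde g$. Write $G=[g_1,\dots,g_m]$. A scheme is *$\epsilon$-accurate* on a class $\mathcal G$ if $\mathbb E\|\tilde g-g\|_2^2\le\epsilon^2$ for every $G\in\mathcal G$.

When the vectors are related, the clients can divide the work. Vardhan and Mazumdar (2025) let different clients send different digits of a nearly common vector, so that the error on identical inputs decays exponentially in $m$. A main aim of their work is to be *agnostic*, since several earlier schemes need the correlations $\langle g_i,g_j\rangle$ in advance. Their guarantees, like the earlier ones, measure similarity by the spread of the vectors around one point. But vectors can be far apart and still strongly dependent, for example when clients hold different mixtures of a few populations. Can an agnostic compressor exploit such dependence as well as one that is told the correlations?

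We show that it cannot. Assume $G^\top G\preceq K$, where $K=U\Sigma^2U^\top$, $U$ is orthogonal, and $\Sigma$ has diagonal $\sigma_1\ge\dots\ge\sigma_m\ge0$. Call this class $\mathcal G(K)$. We assume $\sigma_1>\epsilon$, since otherwise no communication is needed. Put
$$\tau_r=\max\{\sigma_r,\epsilon\},\qquad \tau_{m+1}=\epsilon,\qquad L_r=\log\frac{\tau_r}{\tau_{r+1}},\qquad L=\sum_rL_r=\log\frac{\sigma_1}{\epsilon}.$$
Thus $L_r$ counts the binary digits of precision at which the data appear to have rank $r$. The two costs in this paper are
$$\Psi_{\rm all}=\sum_{r=1}^m\frac{r}{m}L_r=\frac1m\sum_{j=1}^m\log\frac{\tau_j}{\epsilon},\qquad\qquad \Psi_{\rm mean}=\sum_{r=1}^m\frac{L_r}{m-r+1}.$$

**Notation.** Logarithms are binary. Shannon entropy is $H$ and differential entropy is $h$. The average of the entries of $x$ is $\bar x$, and its first $r$ entries form $x^{[r]}$. The rows of $U$ are $u_1,\dots,u_m$, and $u_0=-\sum_iu_i$. We set $\sigma_{m+1}=0$ and $r_\epsilon=\#\{j:\sigma_j>\epsilon\}$. Constants $C$ may change from line to line. They depend only on the parameters named in the relevant theorem, and never on $d$, $\Sigma$ or $\epsilon$.

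**Our contributions.** Table 1 summarizes the optimal costs.

| Rounds | Clients know $U$? | Bits/client/coordinate | $r$ equal nonzero $\sigma_j$ |
|---|---|---|---|
| One | No | $\Psi_{\rm all}$ | $rL/m$ |
| One | Yes | $\Psi_{\rm mean}$ | $L/(m-r+1)$ |
| Two or more | Either | $\Psi_{\rm mean}$ | $L/(m-r+1)$ |

*Table 1: Matching upper and lower bounds to leading order, for fixed $m$ as $L\to\infty$ and $d/L\to\infty$. Theorems 2 and 3 give the conditions on $U$.*

1. **(The mean is as hard as all the vectors.)** On any exchange-closed class, with no linear or probabilistic assumption, the one-round cost of the mean equals the cost of recovering every vector, up to $O(d\log m)$ bits per client (Theorem 1).
2. **(Cost of agnostic compression.)** With unknown eigenvectors the cost is $\Psi_{\rm all}$. The lower bound holds even if the server knows $U$ and the clients know that it lies in an explicit finite list (Theorem 2).
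3. **(One broadcast suffices.)** Two rounds achieve $\Psi_{\rm mean}$ without knowledge of $U$, and no interactive protocol does better (Theorem 3). Agnosticism is therefore free, to leading order, for one dominant direction plus isotropic spread. At rank about $m/2$ it costs a factor of about $m/4$.
4. **(Partial knowledge.)** With many clients and few bits each, we find the optimal error exponent for every precision to which the clients know the correlations (Theorem 4).

**Organization.** Section 2 treats agnostic compressors, Section 3 known correlations and interaction, and Section 4 partial knowledge. Proofs are in Appendices A–C.

### 1.1 Related Works

**Collaborative compressors.** Suresh et al. (2017) formulated DME for worst-case vectors. Szlendak et al. (2022), Jhunjhunwala et al. (2021), Suresh et al. (2022), Jiang et al. (2023) and Vardhan and Mazumdar (2025) exploit similarity between clients. Davies et al. (2021) and Mayekar et al. (2021) use modular quantization with a known spread or side information. To our knowledge, no earlier result determines the cost of agnostic compression for a general spectrum, or separates it from the cost with known correlations by an unbounded factor.

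**Distributed computation of functions.** Our agnostic scheme is Slepian–Wolf (1973) binning. Ahlswede and Csiszár (1981) and Han and Kobayashi (1987) identify functions that are as hard to compute as the sources are to recover. The sum is the standard exception (Körner and Marton, 1979). Krithivasan and Pradhan (2009) carry this saving to Gaussian sources, and Maddah-Ali and Tse (2010) and Wagner (2011) obtain bounded gaps for two encoders with known covariance. We show that the exception disappears when the encoders do not know the correlations.

**Repair and alignment.** The factor $1/(m-r+1)$ is the cut-set bound for repairing an MDS code (Dimakis et al., 2010). Cadambe et al. (2013) approach it with the monomial alignment of Cadambe and Jafar (2008), whose real-number form is due to Motahari et al. (2014). Con and Tamo (2022) give modular repair schemes over prime fields. Sun (2026a,b) studies exact linear computation over finite fields with known coefficients, both generic and special. The scheme in Section 3 adapts these ideas to noisy real inputs, using modular measurements as in Boufounos (2012). Its converse follows the layered pattern of multilevel diversity coding (Yeung and Zhang, 1999). The loss of alignment gains under imprecise knowledge has a wireless analogue, proved by a different method by Davoodi and Jafar (2016).

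## 2 RoundHash for unknown correlations

### 2.1 Arbitrary classes of inputs

Let $[x]$ be the nearest point to $x$ in $(\epsilon/\sqrt d)\mathbb Z^d$, with ties broken by a fixed rule. Then $\|x-[x]\|_2\le\epsilon/2$. We round matrices column by column. For a bounded nonempty class $\mathcal G$, let $[\mathcal G]$ be its set of roundings. Let $\mathcal G^+=\{G:[G]\in[\mathcal G]\}$ be the union of the grid cells that it meets.

For nonempty $T\subseteq[m]$, let $N_T$ be the largest number of members of $[\mathcal G]$ that agree on all columns outside $T$. Define
$$\mathsf H(\mathcal G)=\max_{T\neq\emptyset}\frac{\log N_T}{|T|}.$$

> **Algorithm 1: RoundHash**
>
> `Init()`: Share independent uniformly random functions $f_1,\dots,f_m$ from the grid to $\{0,1\}^b$.
>
> `Encode`$(g_i)$: Send $f_i([g_i])$.
>
> `Decode`: Find a member of $[\mathcal G]$ consistent with all messages, and return its mean.

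RoundHash recovers every vector before averaging. The following condition makes this unavoidable.

**Definition 1 (Exchange-closed).** A class is *exchange-closed* if it is preserved when any one vector $g_i$ is replaced by $g_0=-\sum_{j\in[m]}g_j$.

An exchange keeps the span of the vectors and changes their correlations. For example, any condition on the span, together with a common bound on $\|g_0\|_2,\dots,\|g_m\|_2$, defines an exchange-closed class.

**Theorem 1 (The mean is as hard as all the vectors).** *Let $\mathcal G$ be bounded and nonempty, and let $\delta\in(0,1)$.*

*(a) If $b\ge\mathsf H(\mathcal G)+\log(2m/\delta)$, then for every $G\in\mathcal G^+$, RoundHash recovers $[G]$ with probability at least $1-\delta$.*

*(b) If $\mathcal G$ is exchange-closed, every one-round scheme that is $\epsilon$-accurate on $\mathcal G^+$ has*
$$b\ge\mathsf H(\mathcal G)-2d\log(10m).$$

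Part (b) rests on a symmetry. The vectors $g_0,\dots,g_m$ sum to zero, and the server wants the one that nobody holds. Clients other than $i$ behave identically when $g_0$ and $g_i$ trade places. On average, then, they reveal as much about one as about the other, and client $i$ can only reveal more about its own vector.

**Lemma 1 (Exchange inequality).** *Let $Y_0,\dots,Y_m$ be random vectors, each of finite differential entropy. Let $\pi$ be an independent uniform permutation of $\{0,\dots,m\}$, and put $X_j=Y_{\pi(j)}$. Let $M=(f_1(X_1),\dots,f_m(X_m))$ for fixed maps with finite ranges. Then*
$$h(X_i\mid M,\pi)\le h(X_0\mid M,\pi)\qquad\text{for every }i\in[m].$$
*For finite-valued $Y_j$ the same holds with $H$ in place of $h$.*

### 2.2 Arbitrary spectra

If the top eigenvector is a coordinate vector, one client holds information that nobody else can send. The next definition excludes such degeneracies.

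**Definition 2 (Regular).** $U$ is *$\kappa$-regular* if, for every $r\in[m]$, any $r$ of the vectors $u_0^{[r]},\dots,u_m^{[r]}$ have determinant at least $\kappa$ in absolute value. It is *regular* if this holds for some $\kappa>0$.

Fix $\Sigma$. We say that one-round encoders *serve* a set $\mathcal U$ if, for each $U\in\mathcal U$, some decoder makes them $\epsilon$-accurate on $\mathcal G(U\Sigma^2U^\top)$. The decoder may depend on $U$.

**Theorem 2 (Cost of agnostic compression).**

*(a) RoundHash is $\epsilon$-accurate on the union of $\mathcal G(U\Sigma^2U^\top)$ over all $\kappa$-regular $U$, with*
$$b\le d\,\Psi_{\rm all}+C(m,\kappa)\,(d+L).$$
*Neither the clients nor the server need to know $U$.*

*(b) Every $\kappa$-regular $U$ belongs to a list of at most $(m+1)!$ regular matrices, independent of $d,\Sigma,\epsilon$, such that encoders serving the list have*
$$\frac bd\ge\Psi_{\rm all}-\frac{r_\epsilon\log(5m^2)+\log(1/\kappa)}{m}.$$

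*(c) Encoders serving any set $\mathcal U$ of positive Haar measure have*
$$\frac bd\ge\frac{m}{m+r_\epsilon-1}\,\Psi_{\rm all}-C(\mathcal U).$$

For small enough $\kappa$, the family in (a) contains a list from (b), so the leading constant is exact. The fraction in (c) always exceeds $1/2$. Hence knowing $U$ to a fixed precision, or being allowed to fail on most $U$, saves at most a factor of two at high precision.

## 3 Optimal dependence on the spectrum

### 3.1 AlignedSearch

We now find the cost when correlations are known or can be learned. Consider one coordinate, in which client $i$ holds $x_i=s+y_iz$, the server wants $s$, and $y_i$ is known. Suppose the client sends a few digits of
$$\xi x_i/y_i=\xi s/y_i+\xi z\pmod 1.$$
The unwanted variable $z$ enters all messages through the single number $\xi z\bmod1$. One message cancels it, and the other $m-1$ describe $s$. At rank $r$ we use $r-1$ messages for cancellation.

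**Definition 3 (Generic).** An *alignment of order $r$* for $n\ge r$ clients consists of nonzero reals $w_1,\dots,w_n$ and reals $v_i,a_{ij}$, for $1\le j<r\le i\le n$. We require $v_r,\dots,v_n$ to be linearly independent over the field generated by the $a_{ij}$. The *defect* of $(x,s)\in\mathbb R^n\times\mathbb R$ is
$$\max_{i\ge r}\Big|w_ix_i-v_is-\sum_{j<r}a_{ij}w_jx_j\Big|.$$
Let $V_r$ be the span of the first $r$ columns of $U$. A regular $U$ is *generic* if, for each $r\in[m]$, some alignment of order $r$ for $m$ clients gives $(x,\bar x)$ zero defect for all $x\in V_r$.

**Lemma 2 (Genericity).** *Haar-almost every $U$ is generic. So is almost every $U$ with first column $\mathbf 1/\sqrt m$.*

The second case describes a component shared by all clients, plus correlated deviations.

**Lemma 3 (One stage of search).** *For every alignment and $\eta>0$ there are $Q\ge2$, $c>0$, a power of two $J$, and finite sets $\Omega_i\subset\mathbb R$ with*
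$$|\Omega_i|\log J\le\frac{(1+\eta)\log Q}{n-r+1}$$
*and the following property. Suppose the server has an estimate $\hat s$, a radius $\rho$, and the numbers $\omega x_i/\rho \bmod 1$ to within $1/J$, for all $i$ and $\omega\in\Omega_i$. Then it can compute $\hat s'$ with $|\hat s'-\hat s|\le\rho$. If $|\hat s-s|\le\rho$ and $(x,s)$ has defect at most $c\rho$, then $|\hat s'-s|\le\rho/Q$.*

The messages do not depend on $\hat s$, so all stages fit in one round.

> **Algorithm 2: AlignedSearch (one coordinate)**
>
> `Init()`: Fix a starting radius and an alignment for each stage. Each stage divides the radius $\rho$ by its factor $Q$.
>
> `Encode`$(x_i)$: For each stage and each $\omega\in\Omega_i$, send $\lfloor J\omega x_i/\rho\rfloor\bmod J$.
>
> `Decode`: Start at $\hat s=0$ and apply Lemma 3 stage by stage.

In an *interactive* protocol, clients write bits on a public blackboard in an adaptive order. Server broadcasts are free in this model.

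**Theorem 3 (Known correlations, and one broadcast).** *Let $U$ be generic and $\eta>0$. There is $C=C(U,\eta)$ such that the following hold for all $d,\Sigma,\epsilon$.*

*(a) A one-round scheme that knows $K$ is $\epsilon$-accurate on $\mathcal G(K)$ with*
$$b\le d\big((1+\eta)\Psi_{\rm mean}+C\big).$$

*(b) A two-round scheme that depends only on $m,d,\sigma_1,\epsilon$ is $\epsilon$-accurate on $\mathcal G(K)$. Its broadcast has at most $C(L+1)^2$ bits. With probability at least $1-4^{-L}$, the number of bits sent by each client is at most*
$$d\big((1+\eta)\Psi_{\rm mean}+C\big)+C(L+1)^2 .$$

*(c) Every interactive protocol that is $\epsilon$-accurate on $\mathcal G(K)$ and uses at most $mb$ bits in total has*
$$b\ge d(\Psi_{\rm mean}-C).$$
*This part needs only that $U$ is regular.*

### 3.2 Benefits of knowing the correlations

For almost every $U$, the whole list in Theorem 2(b) is generic (Appendix B.1). Theorems 2 and 3 therefore compare protocols on the same class of inputs. A digit of rank $r$ costs an agnostic one-round scheme more by the factor
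$$\frac{r(m-r+1)}m=1+\frac{(r-1)(m-r)}m .$$
In particular, $\Psi_{\rm all}=\Psi_{\rm mean}$ exactly when $\tau_2=\dots=\tau_m$.

That is the spectrum of the usual similarity model. If $\|g\|_2\le B$ and $\frac1m\sum_i\|g_i-g\|_2^2\le\Delta_2$, then $G^\top G\preceq2B^2\mathbf{11}^\top+2m\Delta_2I$. So the leading-order gap cannot be seen when similarity is measured by spread alone. For data of rank $\lceil m/2\rceil$ with equal nonzero singular values, the factor exceeds $m/4$. A broadcast whose length does not depend on $d$ removes it.

## 4 Few-bit schemes with partial knowledge

We now let $m$ grow. The budget may be one bit per coordinate, or even a constant number of bits per client. Fix $r\ge2$ and suppose
$$g_i=z_0+\sum_{j=1}^{r-1}\alpha_{ij}z_j+e_i,\qquad\|z_j\|_\infty\le B\ \ (0\le j<r),\qquad\|e_i\|_\infty\le\Delta .$$
The server knows the loadings $\alpha$. Everyone knows $B$ and an approximation $\hat\alpha$ with $|\alpha_{ij}-\hat\alpha_{ij}|\le2^{-P}$, where $P\ge0$. Nobody knows $\Delta$. Define
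$$R=\frac{mb}d,\qquad\mathcal E(R,P)=\min\Big\{R,\ \frac{R+(r-1)P}{r}\Big\}.$$

**Theorem 4 (Optimal error exponent).**

*(a) Fix any $\hat\alpha$. Suppose a one-round scheme has $\mathbb E\|\tilde g-g\|_\infty\le\epsilon$ for all admissible $\alpha$ and all inputs with $\Delta=0$. Then*
$$\epsilon\ge\frac{B}{em}\,2^{-\mathcal E(R',P)},\qquad R'=\Big(1+\frac{r-1}m\Big)R.$$

*(b) For $\eta,\delta\in(0,1)$ there is $C=C(r,\eta,\delta)$ with the following property. Let $m,b,P\ge C$, and draw the entries of $\hat\alpha$ independently and uniformly from $[-1,1]$. With probability at least $1-\delta$, there is a deterministic one-round scheme such that, for all admissible $\alpha$, all $\Delta$ and all inputs,*
$$\|\tilde g-g\|_\infty\le C\big(B\,2^{-(1-\eta)\mathcal E(R,P)}+\Delta\big).$$

The exponents match when $m,b,P\to\infty$ and $R/\log m\to\infty$. Take $b=d$, so that $R=m$. With precisely known loadings, the error is $B2^{-(1-o(1))m}$ at every fixed rank, as if the vectors were identical. With $P=o(m)$ it is $B2^{-(1+o(1))m/r}$. In between, each bit of precision in the loadings lowers the cost of one digit of the mean from $r$ bits to one.

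The term $C\Delta$ requires a stable search, which plain binary digits do not provide. Two numbers just either side of the midpoint of $[-B,B]$ have digits $1000\ldots$ and $0111\ldots$. Mixing their digits can give an error of order $B$. The $\Delta_{\infty,\max}$ bound stated in Theorem 2 of Vardhan and Mazumdar (2025) fails on such inputs, and we do not use it.

## 5 Conclusion

At high precision, a one-round compressor that does not know the correlations can do no better, to leading order, than transmit all the vectors. This loses nothing under the usual spread model, and it loses a factor of up to about $m/4$ in general. One short broadcast recovers the loss.

These are information-theoretic results. The alignment constants grow rapidly with the rank, and we do not claim that RoundHash or the two-round scheme is computationally efficient. We also leave open the cost for non-generic $U$, and whether the fraction in Theorem 2(c) can be replaced by one.

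## References

- R. Ahlswede and I. Csiszár. To get a bit of information may be as hard as to get full information. *IEEE Trans. Inf. Theory*, 1981.
- P. Boufounos. Universal rate-efficient scalar quantization. *IEEE Trans. Inf. Theory*, 2012.
- V. Cadambe and S. Jafar. Interference alignment and degrees of freedom of the $K$-user interference channel. *IEEE Trans. Inf. Theory*, 2008.
- V. Cadambe, S. Jafar, H. Maleki, K. Ramchandran and C. Suh. Asymptotic interference alignment for optimal repair of MDS codes in distributed storage. *IEEE Trans. Inf. Theory*, 2013.
- R. Con and I. Tamo. Nonlinear repair of Reed–Solomon codes. *IEEE Trans. Inf. Theory*, 2022.
- P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos and D. Alistarh. New bounds for distributed mean estimation and variance reduction. *ICLR*, 2021.
- A. G. Davoodi and S. Jafar. Aligned image sets under channel uncertainty. *IEEE Trans. Inf. Theory*, 2016.
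- A. Dimakis, P. B. Godfrey, Y. Wu, M. Wainwright and K. Ramchandran. Network coding for distributed storage systems. *IEEE Trans. Inf. Theory*, 2010.
- T. S. Han and K. Kobayashi. A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$. *IEEE Trans. Inf. Theory*, 1987.
- D. Jhunjhunwala, A. Mallick, A. Gadhikar, S. Kadhe and G. Joshi. Leveraging spatial and temporal correlations in sparsified mean estimation. *NeurIPS*, 2021.
- S. Jiang, P. Sharma and G. Joshi. Correlation aware sparsified mean estimation using random projection. *NeurIPS*, 2023.
- J. Körner and K. Marton. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory*, 1979.
- D. Krithivasan and S. S. Pradhan. Lattices for distributed source coding: jointly Gaussian sources and reconstruction of a linear function. *IEEE Trans. Inf. Theory*, 2009.
- M. A. Maddah-Ali and D. Tse. Interference nulling in distributed lossy source coding. Report UCB/EECS-2010-12, 2010.
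- P. Mayekar, A. T. Suresh and H. Tyagi. Wyner–Ziv estimators: efficient distributed mean estimation with side-information. *AISTATS*, 2021.
- A. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. Khandani. Real interference alignment. *IEEE Trans. Inf. Theory*, 2014.
- D. Slepian and J. Wolf. Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory*, 1973.
- H. Sun. Capacity of generic symmetric distributed linear computation: the geometry of relations. arXiv:2611.09636, 2026a.
- H. Sun. Capacity meets the four subspace problem: distributed linear computation and the cross-ratio. arXiv:2610.42023, 2026b.
- A. T. Suresh, F. Yu, S. Kumar and H. B. McMahan. Distributed mean estimation with limited communication. *ICML*, 2017.
- A. T. Suresh, Z. Sun, J. H. Ro and F. Yu. Correlated quantization for distributed mean estimation and optimization. *ICML*, 2022.
- R. Szlendak, A. Tyurin and P. Richtárik. Permutation compressors for provably faster distributed nonconvex optimization. *ICLR*, 2022.
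- H. Vardhan and A. Mazumdar. Collaborative compressors in distributed mean estimation with limited communication budget. *TMLR*, 2025. arXiv:2601.18950.
- A. Wagner. On distributed compression of linear functions. *IEEE Trans. Inf. Theory*, 2011.
- R. Yeung and Z. Zhang. On symmetrical multilevel diversity coding. *IEEE Trans. Inf. Theory*, 1999.

## A Proofs for Section 2

We use the Gaussian maximum-entropy bound in the following form. For $X\in\mathbb R^n$ and any function $\phi$,
$$\mathbb E\|X-\phi(W)\|_2^2\le nt^2\quad\Longrightarrow\quad h(X\mid W)\le n\log(5t).\tag{1}$$
If $X\in\mathbb Z^n$ and $t\ge1$, the same bound holds for $H(X\mid W)$. To see this, add independent uniform noise from the centered unit cube and use $2\pi e\cdot\frac{13}{12}<25$.

In each squared-error lower bound we choose a distribution on inputs. We then fix the scheme's randomness so that the mean squared error under that distribution is at most $\epsilon^2$.

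### A.1 Proof of Lemma 1

Let $M_{-i}$ denote the messages other than $M_i$. The pair $(X_i,M_{-i})$ under a permutation $\pi$ is the same random variable as $(X_0,M_{-i})$ under $\pi\circ(0\ i)$. Averaging over $\pi$ gives
$$h(X_i\mid M_{-i},\pi)=h(X_0\mid M_{-i},\pi).$$
Since $M_i$ is a function of $X_i$, conditioning on $M_i$ lowers the left side by exactly $H(M_i\mid M_{-i},\pi)$. It lowers the right side by $I(X_0;M_i\mid M_{-i},\pi)$, which is at most that amount. The discrete case is identical. ∎

### A.2 Proof of Theorem 1

**(a)** A candidate that differs from $[G]$ on exactly the columns $T$ matches all messages with probability $2^{-b|T|}$. The failure probability is therefore at most
$$\sum_{T\ne\emptyset}N_T2^{-b|T|}\le(1+2^{\mathsf H-b})^m-1\le2m\,2^{\mathsf H-b}\le\delta .$$

**(b)** Rescale so that the grid is $\mathbb Z^d$ and $\epsilon=\sqrt d$. Fix $T$. Choose $N_T$ members of $\mathcal G$ whose roundings are distinct and agree outside $T$, and let $G$ be uniform among them.

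Let $\pi$ be a uniform permutation of $T\cup\{0\}$, extended by the identity, and put $X_j=[g_{\pi(j)}]$. An exchange acts on $(g_0,\dots,g_m)$ as a transposition $(0\ i)$, and these transpositions generate all permutations. Hence $[X_1,\dots,X_m]\in\mathcal G^+$. Run the scheme on this input. Clients outside $T$ have constant inputs, so $H(M\mid\pi)\le|T|b$.

Rounding gives $\|\sum_{j=0}^mX_j\|_\infty\le(m+1)/2$. Accuracy then gives $\mathbb E\|X_0+m\tilde g\|_2^2\le d(2m)^2$. By (1), $H(X_0\mid M,\pi)\le d\log(10m)$. Lemma 1, applied to the clients in $T$, gives the same bound for every $X_i$ with $i\in T$.

The variables $(X_j)_{j\in T\cup\{0\}}$ and $\pi$ determine $[G]$. Therefore
$$\log N_T\le H(M\mid\pi)+\sum_{j\in T\cup\{0\}}H(X_j\mid M,\pi)\le|T|b+(|T|+1)\,d\log(10m).$$
Divide by $|T|$. ∎

### A.3 Proof of Theorem 2

**(a)** Every $G\in\mathcal G(K)$ can be written as $\sum_j\sigma_jz_jU_{\cdot j}^\top$ with $\|z_j\|_2\le1$. Fix $T$ and let $k=m-|T|$.

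Partition the $\kappa$-regular matrices into at most $(C2^L)^{m^2}$ cells of diameter $\epsilon/\sigma_1$. For each $j>k$, partition the possible values of $\sigma_jz_j$ into at most $(3\tau_j/\epsilon)^d$ cells of diameter $2\epsilon$.

Suppose $G$ and $G'$ have representations in the same cells, and have the same rounding outside $T$. Then
$$G-G'=\sum_{j\le k}\sigma_j(z_j-z_j')U_{\cdot j}^\top+E,\qquad\|E\|_F\le C\epsilon .$$
Restrict this identity to the $k$ columns outside $T$, where the left side has norm at most $C\epsilon$. By regularity, the corresponding $k\times k$ block of $U$ has an inverse of norm at most $C$. So $\sigma_j\|z_j-z'_j\|_2\le C\epsilon$ for $j\le k$, and $\|G-G'\|_F\le C\epsilon$.

By a volume comparison, a set of this diameter meets at most $C^d$ grid cells. Since the $\tau_j$ are nonincreasing,
$$\log N_T\le d\sum_{j>k}\log\frac{\tau_j}\epsilon+C(d+L)\le|T|\,d\,\Psi_{\rm all}+C(d+L).$$
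Apply Theorem 1(a) with $\delta=\epsilon^2/(16\sigma_1^2)$. The error is at most $\epsilon/2$ on success and at most $3\sigma_1$ on failure. The mean squared error is thus below $\epsilon^2$.

**An input distribution.** Let $Z\in\mathbb R^{d\times m}$ have independent entries, uniform on $[-\frac1{2m},\frac1{2m}]$, and columns $Z_j$. For invertible $A$, write $A=\mathrm q(A)F$, with $\mathrm q(A)$ orthogonal and $F$ upper triangular with positive diagonal.

Then $F\Sigma=\Sigma F'$, where $F'_{jk}=F_{jk}\sigma_k/\sigma_j$, taken as zero if $\sigma_j=0$. Triangularity gives $\|F'\|_F\le\|A\|_F$. Also $\|Z\|_F/\sqrt d\le1/(2\sqrt m)$. Hence
$$\|A\|_F\le\sqrt{2m}\quad\Longrightarrow\quad Z\Sigma A^\top/\sqrt d\in\mathcal G\big(\mathrm q(A)\Sigma^2\mathrm q(A)^\top\big).\tag{2}$$
If $\sigma_r>0$ and $a_1^{[r]},\dots,a_r^{[r]}$ are linearly independent, a change of variables gives
$$h(Z\Sigma a_1,\dots,Z\Sigma a_r\mid Z_{>r})=d\log\big|\det(a_t^{[r]})_{t\le r}\big|+d\sum_{j\le r}\log\frac{\sigma_j}m .\tag{3}$$

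**(b)** For a permutation $\pi$ of $\{0,\dots,m\}$, let $A_\pi$ have rows $u_{\pi(1)},\dots,u_{\pi(m)}$. The list consists of the matrices $U_\pi=\mathrm q(A_\pi)$. Each is regular, because multiplying on the right by an invertible upper triangular matrix scales the determinants of Definition 2 by nonzero numbers. Since $\|u_0\|_2^2=m$, we have $\|A_\pi\|_F\le\sqrt{2m}$.

Take $\pi$ uniform, put $X_j=Z\Sigma u_{\pi(j)}$, and give client $i$ the vector $X_i/\sqrt d$. By (2), this is a valid input for $U_\pi$. Each $Z\Sigma u_j$ is bounded and has finite differential entropy, by (3) with $r=1$.

As $X_0=-m\sqrt d\,g$, (1) gives $h(X_0\mid M,\pi)\le d\log(5m\epsilon)$. With $r=r_\epsilon$, Lemma 1 and (3) now give
$$\begin{aligned}mb&\ge I(X_1,\dots,X_r;M\mid\pi)\ge h(X_1,\dots,X_r\mid\pi)-\sum_{i\le r}h(X_i\mid M,\pi)\\&\ge d\log\kappa+d\sum_{j\le r}\log\frac{\sigma_j}m-rd\log(5m\epsilon).\end{aligned}$$
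This rearranges to the claim.

**(c)** If $A$ is a standard Gaussian matrix, then $\mathrm q(A)$ is Haar distributed. So the set $\{A:\|A\|_F\le1,\ \mathrm q(A)\in\mathcal U\}$ has positive Lebesgue measure. By Fubini's theorem, we can fix the first $m-1$ rows so that the admissible last rows have positive measure.

Choose $m$ such matrices, with average rows $a_1,\dots,a_m$, so that $\det(a_t^{[r]})_{t\le r}\ne0$ for every $r$. This is possible because these determinants are nonzero polynomials in the last rows.

Let $r=r_\epsilon$. Run the encoders on the first $r$ of the resulting inputs (2), using the same $Z$ and the same randomness. Only client $m$'s message changes between runs. So $(m+r-1)b$ bits determine estimates of $Z\Sigma a_1,\dots,Z\Sigma a_r$ with total mean squared error at most $rd\epsilon^2$. By (1) and (3),
$$(m+r-1)b\ge d\sum_{j\le r}\log\frac{\sigma_j}\epsilon-Cd=md\,\Psi_{\rm all}-Cd.\qquad∎$$

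## B Proofs for Section 3

### B.1 Proof of Lemma 2

Regularity says that any $r$ of the functionals $\bar x,x_1,\dots,x_m$ are independent on $V_r$. Their common kernel has dimension $m-r$ and does not contain $\mathbf 1$. So it almost surely meets $V_r$ trivially. When $\mathbf 1\in V_r$ is prescribed, apply this argument in $\mathbb R^m/\mathbb R\mathbf 1$.

On $V_1$ we have $x_i=c_i\bar x$ with $c_i\ne0$. Choose rationally independent $v_i$ and put $w_i=v_i/c_i$. On $V_m$, use $x_m=m\bar x-\sum_{j<m}x_j$.

Now let $2\le r<m$. Below, $j<r\le i$. We use the fact that real random variables with a joint density are almost surely algebraically independent over $\mathbb Q$.

*Haar case.* Put all weights $w$ equal to one, and write $x_i=v_i\bar x+\sum_ja_{ij}x_j$ on $V_r$. The coefficients with $i<m$ form a chart of the Grassmannian, so they are almost surely algebraically independent. The others are
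$$v_m=m-\sum_{i<m}v_i,\qquad a_{mj}=-1-\sum_{i<m}a_{ij}.$$
Thus $1,v_r,\dots,v_{m-1}$ are linearly independent over $\mathbb Q(a)$, and $v_r,\dots,v_m$ span the same space.

*First column $\mathbf 1/\sqrt m$.* On $V_r$, write $x_i-\bar x=\sum_jc_{ij}(x_j-\bar x)$. Here $\sum_ic_{ij}=-1$. The $(m-r)(r-1)$ coefficients with $i<m$ are almost surely algebraically independent. Put
$$t_i=\frac{c_{i1}}{c_{m1}},\qquad w_i=\frac1{t_i},\qquad w_j=c_{mj},\qquad a_{ij}=\frac{c_{ij}}{t_ic_{mj}},\qquad \ell_j=\sum_ia_{ij}t_i=-\frac1{c_{mj}} .$$
The defect vanishes on $V_r$ with
$$v_i=\frac1{t_i}+\sum_j\frac{a_{ij}}{\ell_j}.$$
We have $t_m=a_{i1}=a_{mj}=1$. The remaining $t_i$ and $a_{ij}$ are $(m-r)(r-1)$ numbers, and they determine $c_{ij}=-a_{ij}t_i/\ell_j$ rationally. So they are algebraically independent, and we may treat $t_r,\dots,t_{m-1}$ as indeterminates over $\mathbb Q(a)$.

Each $\ell_j$ has constant term one. Hence, for $i<m$, $v_i$ is the only one of $v_r,\dots,v_m$ with a pole along $t_i=0$. Also $v_m\ne0$, since it equals $r$ at the origin. This proves linear independence. ∎

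For the claim in Section 3.2, note that $A_\pi=E_\pi U$ for a fixed invertible matrix $E_\pi$. The smooth map $U\mapsto\mathrm q(E_\pi U)$ has the smooth inverse $U\mapsto\mathrm q(E_\pi^{-1}U)$, so it preserves null sets.

### B.2 Proof of Lemma 3

*Frequencies.* Let $\Lambda_p$ be the additive group generated by the monomials of degree at most $p$ in the $a_{ij}$. It is free abelian, and its rank is positive and grows at most polynomially in $p$. So for some $p$, integer bases $\Gamma$ of $\Lambda_p$ and $\Gamma'$ of $\Lambda_{p+1}$ satisfy
$$|\Gamma|\le|\Gamma'|\le\sqrt{1+\eta}\,|\Gamma|.$$
Each $a_{ij}\gamma$ with $\gamma\in\Gamma$ is an integer combination of $\Gamma'$. Let $A\ge1$ bound the $\ell_1$ norms of these combinations.

List the $N=(n-r+1)|\Gamma|$ numbers $\gamma v_i$ as a vector $\theta$. By Definition 3, they are linearly independent over $\mathbb Q$.

For an integer $D\ge64$, let $J$ be the least power of two that is at least $16rAD$. Fix $D$ so large that $\log J\le\sqrt{1+\eta}\log(D/32)$. Choose $\Theta\ge\|\theta\|_\infty$. Choose $\nu>0$ with $|\langle\mathbf h,\theta\rangle|\ge\nu$ for all nonzero $\mathbf h\in\mathbb Z^N$ with $\|\mathbf h\|_\infty<D$. Put
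$$\Xi=D^N/\nu,\qquad k=\lceil\log(8D\Xi\Theta)\rceil,\qquad Q=(D/32)^{Nk}.$$

*Multipliers.* Write $\|y\|_{\mathbb T}$ for the distance from $y$ to $\mathbb Z$. We claim that there are $\xi_1,\dots,\xi_k\in[0,\Xi]$ such that, for real $q$,
$$|q|\le2Q\ \text{ and }\ \max_{t,l}\|\xi_tq\theta_l\|_{\mathbb T}\le\frac1{4D}\quad\Longrightarrow\quad|q|<1.\tag{4}$$
Consider the nonnegative function
$$\varphi(y)=4\Big(\frac{\sin\pi Dy}{D\sin\pi y}\Big)^2 .$$
It is at least one when $\|y\|_{\mathbb T}\le1/(2D)$. It is a trigonometric polynomial of degree less than $D$. Its coefficients are nonnegative and sum to $4$, and its constant term is $4/D$.

Let $\xi$ be uniform on $[0,\Xi]$ and let $q\ge1$. Expand $\prod_l\varphi(\xi q\theta_l)$. Each nonconstant exponential has expectation at most $1/(\pi\Xi\nu)\le D^{-N}$ in modulus. Therefore
$$\Pr\Big[\max_l\|\xi q\theta_l\|_{\mathbb T}\le\frac1{2D}\Big]\le2(4/D)^N\le(8/D)^N .$$
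Take a grid in $[1,2Q]$ that starts at $1$ and has spacing $1/(4D\Xi\Theta)$. It has at most $2^kQ$ points. For independent $\xi_1,\dots,\xi_k$, the probability that some grid point satisfies the displayed event for every $\xi_t$ is at most
$$2^kQ(8/D)^{Nk}=2^k4^{-Nk}<1.$$
Fix multipliers for which no grid point does. Moving $|q|\in[1,2Q]$ down to the grid changes each phase by at most $1/(4D)$. This proves (4).

*Messages.* Let $\Omega_i$ consist of the numbers $Q\xi_t\gamma w_i$, for $t\le k$. Here $\gamma$ ranges over $\Gamma$ if $i\ge r$ and over $\Gamma'$ if $i<r$. Then
$$|\Omega_i|\log J\le(1+\eta)k|\Gamma|\log(D/32)=\frac{(1+\eta)\log Q}{n-r+1}.$$

*Decoding.* Put $c=1/(16DQ\Xi\max_{\gamma\in\Gamma}|\gamma|)$. For $i\ge r$, multiply the expression in Definition 3 by $Q\xi_t\gamma/\rho$, and expand each $a_{ij}\gamma$ in the basis $\Gamma'$. If the defect is at most $c\rho$, an integer combination of the received phases then gives $Q\xi_t\gamma v_is/\rho \bmod 1$ to within
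$$\frac{rA}J+\frac1{16D}\le\frac1{8D}.$$
The server takes the least $\hat s'\in[\hat s-\rho,\hat s+\rho]$ whose phases match all these values to within $1/(8D)$. If there is none, it keeps $\hat s$. Under the hypotheses, $s$ itself matches. Then $q=Q(\hat s'-s)/\rho$ satisfies the left side of (4), so $|\hat s'-s|<\rho/Q$. ∎

### B.3 Proof of Theorem 3(a)

Assume $\eta\le1$. Apply Lemma 3 at each order $r$, obtaining constants $Q_r$ and $c_r$.

First consider one coordinate $x=U\Sigma z$ with $\|z\|_2\le\lambda$, where $\lambda\ge1$. Then $|\bar x|\le\lambda\sigma_1$, and $x$ is within $\lambda\sigma_{r+1}$ of $V_r$. So there is a constant $C_0\ge1$ such that, for every $r$, the order-$r$ defect of $(x,\bar x)$ is at most $c_rC_0\lambda\sigma_{r+1}$.

Start Algorithm 2 at $\rho=C_0\lambda\sigma_1$. While $\rho>\epsilon/2$, run a stage of the order $r$ for which
$$C_0\lambda\sigma_{r+1}<\rho\le C_0\lambda\sigma_r .$$
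Every stage meets the hypotheses of Lemma 3, so the final error is at most $\epsilon/2$.

The radii used at order $r$ lie in $(\tau_{r+1}/2,\,C_0\lambda\tau_r]$. There are thus at most $1+(L_r+\log(2C_0\lambda))/\log Q_r$ such stages. Each client sends at most
$$(1+\eta)\Psi_{\rm mean}+2m\log\lambda+C\tag{5}$$
bits. On any input, the output has magnitude at most $2C_0\lambda\sigma_1$.

For $G\in\mathcal G(K)$, share a Haar orthogonal matrix $O\in\mathbb R^{d\times d}$. Run the search on each row of $\sqrt d\,OG$, and then undo the rotation and scaling. Each row has the form $U\Sigma z$. Each entry of $z$ is $\sqrt d$ times the inner product of a uniform unit vector with a fixed vector of norm at most one. Its even moments are at most those of a standard Gaussian. Hence $\mathbb E\|z\|_2^{2p+2}\le C(m,p)$ for every integer $p\ge1$.

When $\|z\|_2>\lambda$, the error in that row is at most $3C_0\sigma_1\|z\|_2$. This event contributes at most $C\sigma_1^2\lambda^{-2p}$ to the row's mean squared error. Taking $\lambda=C2^{L/p}$ makes the contribution at most $\epsilon^2/2$. Since $\|\tilde g-g\|_2^2$ is the average squared error of the rows, the scheme is $\epsilon$-accurate.

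Finally, $L\le m\Psi_{\rm mean}$. With $p=\lceil2m^2/\eta\rceil$, (5) is at most $(1+2\eta)\Psi_{\rm mean}+C$. Replace $\eta$ by $\eta/2$. ∎

### B.4 Proof of Theorem 3(b)

Share $\Pi\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,1/n)$ entries. We use the standard fact that the singular values of an $n\times k$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$. For a suitable $n=O(m+L)$, it follows that, except with probability $4^{-L}/8$,
$$\tfrac12\|Gy\|_2\le\|\Pi Gy\|_2\le2\|Gy\|_2\qquad\text{for all }y\in\mathbb R^m.\tag{6}$$

In round one, client $i$ sends the point nearest to $\Pi g_i$ in an $(\epsilon/\sqrt m)$-net of the ball of radius $2\sigma_1$. This takes $C(L+1)^2$ bits. The server broadcasts these points as a matrix $\hat G$. Put $\hat K=8(\hat G^\top\hat G+\epsilon^2I)$. Under (6), $\|\hat G-\Pi G\|_F\le\epsilon$, and so
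$$G^\top G\preceq\hat K\preceq64(K+\epsilon^2I).$$

In round two, use fresh randomness to run a scheme with the fewest bits among the one-round schemes that are $(\epsilon/2)$-accurate on $\mathcal G(\hat K)$. Project its output onto the ball of radius $\sigma_1$. The mean squared error is at most $\epsilon^2/4+4\sigma_1^2\cdot4^{-L}/8<\epsilon^2$.

Under (6), the scheme of part (a) for $64(K+\epsilon^2I)$ and accuracy $\epsilon/2$ is one of the candidates. That matrix has eigenvectors $U$, and each $L_r$ changes by at most an absolute constant. This gives the stated cost. ∎

If the cost bound is supplied in advance, aborting when it is exceeded makes the guarantee worst-case, with the same error analysis.

### B.5 Proof of Theorem 3(c)

Take $Z$ as in Appendix A.3. Put $X_i=Z\Sigma u_i$ and $s=\frac1m\sum_iX_i$, and give client $i$ the vector $X_i/\sqrt d$. Fix the randomness and let $M$ be the transcript, so that $H(M)\le mb$. Let $W_r=\lfloor s/\tau_r\rfloor$, coordinatewise.

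For $S\subseteq[m]$ with $|S|=r-1$, we claim that
$$H(W_{r+1}\mid M)\le Cd,\qquad H(W_r\mid X_S)\le Cd,\qquad H(W_{r+1}\mid X_S)\ge d(L_r-C).\tag{7}$$

The first bound follows from accuracy, (1) and $\tau_{r+1}\ge\epsilon$.

For the second, regularity gives a fixed linear combination of $X_S$ that cancels the terms $Z_1,\dots,Z_{r-1}$ in $s$. The remainder has entries of size at most $C\sigma_r$, so (1) applies.

The third is trivial if $\sigma_r\le\epsilon$. Otherwise, (3) and regularity give
$$h(s,X_S\mid Z_{>r})\ge d\sum_{j\le r}\log\sigma_j-Cd.$$
A fixed invertible linear map takes $X_S$ to vectors of the form $\sigma_jZ_j+\sum_{l\ge r}\beta_{jl}\sigma_lZ_l$, for $j<r$, with $|\beta_{jl}|\le C$. The $j$th of these has entries of size at most $C\sigma_j$. Hence
$$h(X_S\mid Z_{>r})\le d\sum_{j<r}\log\sigma_j+Cd.$$
Subtracting gives $h(s\mid X_S)\ge d\log\sigma_r-Cd$. Since $H(W_{r+1}\mid X_S)\ge h(s\mid X_S)-d\log\tau_{r+1}$, the claim follows.

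By (7) and the chain rule,
$$H(M\mid X_S,W_r)\ge H(M\mid X_S)-Cd\ge H(M\mid X_S,W_{r+1})+d(L_r-C).\tag{8}$$

Next, for $r<m$,
$$\sum_{i\notin S}H(M\mid X_S,X_i,W_{r+1})\le(m-r)\,H(M\mid X_S,W_{r+1}).\tag{9}$$
To prove (9), expand each entropy as a sum over the nodes of the protocol tree. A node contributes the probability of reaching it times the conditional entropy of its bit. A node owned by a client in $S$ contributes zero to every term. A node owned by $i\notin S$ contributes zero to the $i$th term on the left. To each of the other $m-r$ terms, it contributes at most what it contributes to $H(M\mid X_S,W_{r+1})$.

Let $F_r$ be the average of $H(M\mid X_S,W_r)/(m-r+1)$ over sets $S$ of size $r-1$, and let $F_{m+1}=0$. Averaging (8) and (9) gives
$$F_r\ge F_{r+1}+\frac{d(L_r-C)}{m-r+1}.$$
Sum over $r$ and use $F_1\le H(M)/m\le b$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4(a)

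Let $z_0,\dots,z_{r-1}$ be independent and uniform on $[-B,B]^d$. Consider $r$ choices of loadings. The first is $\hat\alpha$. For $1\le j<r$, the $j$th alternative increases $\hat\alpha_{mj}$ by $2^{-P}$. The corresponding means satisfy
$$g^{(j)}-g^{(0)}=2^{-P}z_j/m,$$
and $z_0$ has coefficient one in $g^{(0)}$. Their joint differential entropy is therefore
$$d\big(r\log(2B)-(r-1)(P+\log m)\big).$$

Run the scheme on all $r$ inputs with the same randomness. Only client $m$'s message changes, so the runs use $(m+r-1)b=dR'$ bits in all. A real variable with mean absolute value at most $\epsilon$ has entropy at most $\log(2e\epsilon)$. So, given these bits and the randomness, the means have entropy at most $rd\log(2e\epsilon)$. Hence
$$R'\ge r\log\frac B{e\epsilon}-(r-1)(P+\log m).$$
The same argument for $g^{(0)}$ alone gives $R\ge\log(B/(e\epsilon))$. The two bounds imply the claim. ∎

### C.2 Proof of Theorem 4(b)

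Let $\zeta$ be a sufficiently small absolute multiple of $\eta$. Set $\alpha_{i0}=\hat\alpha_{i0}=1$. In one coordinate, client $i$ then holds $x_i=\langle\alpha_i,z\rangle+e_i$, with $z\in[-B,B]^r$.

**Stability.** Suppose each stage of a search moves the estimate by at most its radius $\rho$, and the radii shrink by a factor of at least two. Suppose also that the initial error is within the initial radius, and that every stage with $\rho\ge\rho_*$ keeps the error within the next radius. Then
$$\text{final error}\le\text{final radius}+3\rho_*.\tag{10}$$
Indeed, at the first stage with $\rho<\rho_*$ the error is at most $\rho$, and the remaining moves total at most $2\rho$.

**Groups.** Split the clients into groups of $n=r\lceil1/\zeta\rceil$, and split each group into blocks of $r$. Leftover clients send nothing useful. Let $\bar\alpha=\frac1m\sum_i\hat\alpha_i$, and regard $y_i=\hat\alpha_i-\bar\alpha$ as a vector in $\mathbb R^{r-1}$.

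Number the clients of one group $1,\dots,n$. Put $w_i=1/y_{i1}$ and $p_i=w_iy_i$. For $i\ge r$, define $a_{ij}$ and $v_i$ by
$$p_i=\sum_{j<r}a_{ij}p_j,\qquad v_i=w_i-\sum_{j<r}a_{ij}w_j .$$
With $s=\langle\bar\alpha,z\rangle$, the values $\langle\hat\alpha_i,z\rangle$ have zero defect.

Treat the entries of $y$ as indeterminates. The $w_i$ are algebraically independent over $\mathbb Q(p_1,\dots,p_n)$, which contains all the $a_{ij}$. So the $v_i$ are linearly independent over that field, and we have an alignment.

Carry out the frequency construction of Appendix B.2 once, in the field $\mathbb Q(y)$. Then $N,A,D,J$ do not depend on $y$. The quantities $w_i,a_{ij},\theta_l$, the elements of $\Gamma\cup\Gamma'$, and the finitely many $1/\langle\mathbf h,\theta\rangle$ are rational functions of $y$. For $y$ uniform on the cube, they are all bounded by a constant outside a set of probability $\zeta\delta/3$. Whenever these bounds hold, the proof of Lemma 3 applies with common values of $Q$ and $c$.

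The actual law of a group's $y$ tends to the uniform law in total variation as $m\to\infty$. Indeed, given the other clients' loadings, it is the image of that law under an affine map, and this map tends to the identity in probability.

Call a group *good* if the bounds above hold and, in each block, the matrix with rows $\hat\alpha_i$ has an inverse of $\ell_\infty$ operator norm at most $C_1/2$. For large $C_1$ and $m$, a group is bad with probability at most $\zeta\delta$. By Markov's inequality, with probability at least $1-\delta$ at most a fraction $\zeta$ of the groups are bad. We use only good groups. For $P\ge C$, their block matrices with rows $\alpha_i$ have inverses of norm at most $C_1$.

**Phase one: learn $z$ coarsely.** Start with $\hat z=0$ and $\rho=B$. In one stage, each client of a block sends $\lfloor x_i/\mu\rfloor\bmod2^\beta$, where $\mu=8r\rho2^{-\beta}$ and $\beta\ge3$ is a constant integer.

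Suppose $\|\hat z-z\|_\infty\le\rho$ and $\Delta\le\mu$. Then $x_i$ lies in a known interval of length $6r\rho$, so the message determines $x_i$ to within $\mu$. Inverting the block matrix gives $z$ to within
$$2C_1\mu=\rho/Q_1,\qquad Q_1=2^\beta/(16rC_1).$$
In all cases, project the new estimate onto the cube of radius $\rho$ around the old one. Choose $\beta$ so that $Q_1\ge2$ and $\beta\le(1+\zeta)\log Q_1$.

Let $\rho_1=B2^{-\ell_1}$ be the final radius. By (10),
$$\|\hat z-z\|_\infty\le\rho_1+C_2\Delta$$
for a constant $C_2$. This phase uses at most $(1+\zeta)r$ bits, summed over clients, per binary digit gained.

**Phase two: refine only the mean.** The server computes the offsets $o_i=\langle\alpha_i-\hat\alpha_i,\hat z\rangle$. Then
$$|x_i-o_i-\langle\hat\alpha_i,z\rangle|\le\Delta',\qquad\Delta'=\Delta+r2^{-P}(\rho_1+C_2\Delta).$$
The clients send the messages of Algorithm 2 for $x_i$, which depend on the loadings only through $\hat\alpha$. By subtracting $\omega o_i/\rho$, the server obtains the phases of $x_i-o_i$ to the same accuracy. In a good group, $(x-o,s)$ has defect at most $C\Delta'$.

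Start at $\hat s=\langle\bar\alpha,\hat z\rangle$ with radius $2r\rho_1$, and let the final radius be $2r\rho_12^{-\ell_2}$. If $C_2\Delta\le\rho_1$, the starting radius is valid and (10) applies with $\rho_*=C\Delta'$. Otherwise, the starting error and the sum of all moves are both at most $C\Delta$. The server outputs $\hat s+\bar o$. Since $|\bar x-\bar o-s|\le\Delta'$, in either case the error is at most
$$C\big(B\,2^{-\ell_1-\min\{\ell_2,P\}}+\Delta\big).\tag{11}$$
By Lemma 3 with parameter $\zeta$, this phase uses at most $(1+\zeta)n/(n-r+1)=1+O(\zeta)$ bits, summed over clients, per digit.

**Budget.** Write $\mathcal E=\mathcal E(R,P)$ and $P'=\min\{P,R\}$. Then $\mathcal E=(R-P')/r+P'\ge R/r$. Each client devotes a fraction $P'/R$ of its bits to phase two and the rest to phase one. Within each phase, distribute the available stages evenly among the $d$ coordinates.

Bad groups and leftover clients waste a fraction $O(\zeta)$ of the bits. Rounding down to whole stages wastes at most $C$ bits per client. For $b$ large enough, this loses at most $\zeta\mathcal E$ digits per coordinate. Even distribution loses at most one further stage per coordinate in each phase. Therefore
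$$\ell_1\ge\frac{R-P'}r-O(\zeta)\mathcal E-C,\qquad\ell_2\ge P'-O(\zeta)\mathcal E-C.$$
So $\ell_1+\min\{\ell_2,P\}\ge(1-\eta)\mathcal E-C$, and (11) gives the claim. ∎
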